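# The Exact Accuracy Limit of Span Methods for Demimetric Mappings in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A span method for a mapping $T$ moves from its starting point only along linear combinations of residuals $x-Tx$ already computed. Mann iterations, inertial iterations and Halpern iterations anchored at the starting point are examples. We determine how accurate such methods can be for demimetric mappings on an infinite-dimensional space $L_p(\mu)$, where $1<p<\infty$ and $p\ne2$. The optimal worst-case normalized residual after $N$ evaluations is $\kappa_p+\Theta_p(1/N)$. Here $\kappa_p>0$ is the asymmetric-orthogonality constant of the space; for example, $\kappa_4=(4/27)^{1/4}$. An explicit Mann iteration gives the upper bound. With infinitely many evaluations, the limit is still exactly $\kappa_p$ for finite families of metric projections onto hyperplanes, and for a single Lipschitz demimetric mapping on $L_p[0,1]$. For a single continuous demimetric mapping on $\ell_p$, it drops to zero.

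## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $F(T)$ be the fixed point set of $T:E\to E$. The following class is due to Takahashi [2].

**Definition 1.1** Let $k<1$. A mapping $T$ with $F(T)\neq\emptyset$ is *$k$-demimetric* if
$$\langle x-q,J(x-Tx)\rangle\ge\frac{1-k}{2}\|x-Tx\|^2\qquad(x\in E,\ q\in F(T)).\tag{1}$$
It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

We measure accuracy by
$$r_T(x)=\frac{1-k}{2}\|x-Tx\|.$$
By (1), $r_T(x)\le\operatorname{dist}(x,F(T))$.

In Hilbert spaces, Akashi and Takahashi [3] proved weak convergence of a Mann type scheme for an infinite family of demiclosed demimetric mappings. Takahashi [4] proved strong convergence of a Halpern type scheme for a finite family.

The paper [1] asks whether these results extend to Banach spaces, and names $\ell_p$ as an example. It proves strong convergence of
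$$\begin{cases}z_n=\sum_i\sigma_i\big(I-\tau B^*J(I-T_i)B\big)x_n,\\ y_n=\sum_j\delta_jK_{r_n}(I-r_nA_j)x_n,\\ x_{n+1}=P_C(\alpha_nf_nx_n+\beta_ny_n+\gamma_nz_n).\end{cases}$$
The mappings $T_i$ act on a Banach space $E$, but the iterates stay in a Hilbert space $H$, linked to $E$ by a linear operator $B$. If $C=H=E$, $B=I$, $f_n\equiv x_1$ and the equilibrium problem is trivial, the scheme reads
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)x_n-\gamma_n\tau\sum_i\sigma_i(x_n-T_ix_n).\tag{2}$$
This formula makes sense in $\ell_p$ itself. It belongs to the following larger class.

**Definition 1.2** A sequence $\{x_n\}$ is a *span sequence* for a family $\{T_i\}$ if, for all $n$,
$$x_{n+1}\in x_1+\overline{\operatorname{span}}\{x_m-T_ix_m:\ m\le n,\ \text{all } i\}.$$
A *span method* for a single mapping is a deterministic rule that chooses $x_{n+1}$ from $x_1,Tx_1,\dots,x_n,Tx_n$ and always produces a span sequence.

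The coefficients may have any sign and may be chosen adaptively. Auxiliary points, such as those of the Ishikawa iteration, count as terms of the sequence. Put
$$R_N(E)=\inf_{\text{span methods}}\ \sup_{T,\ x_1\notin F(T)}\ \frac{\min_{n\le N}r_T(x_n)}{\operatorname{dist}(x_1,F(T))},\tag{3}$$
where $T$ ranges over the $k$-demimetric mappings. The question in [1] leads to two quantitative ones:

1) What is the limit of $R_N(E)$ for $E=\ell_p$ or $L_p$, and how fast is it approached?

2) What can be achieved for a fixed, regular problem if the number of evaluations is unlimited?

Let $1/p+1/p'=1$, and define
$$\omega_p(t)=\frac{t(1-t)^{p-1}-(1-t)t^{p-1}}{\big(t(1-t)^p+(1-t)t^p\big)^{1/p'}},\qquad \kappa_p=\max_{0<t<1}\omega_p(t).\tag{4}$$
Section 3 shows that, for $p\ne2$ and every infinite-dimensional $E=L_p(\mu)$,
$$\kappa_p^2+\frac1{C_pN}\le R_N(E)^2\le\kappa_p^2+\frac{K_p}{N}\qquad(N\ge1),\tag{5}$$
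with explicit positive constants $C_p$ and $K_p$. Section 4 treats the second question, where $\ell_p$ and $L_p[0,1]$ turn out to differ.

The number $\kappa_p$ is the asymmetric-orthogonality constant that Muga and van der Zee [5] introduced to estimate best approximations; see also [6]. Its value for $p=4$ is the constant in a moment inequality of Pinelis [7]. Our contribution is to identify it as the exact limit of a class of algorithms.

The closest complexity results that we know concern other classes of mappings. For nonexpansive mappings, the optimal residuals of span or Mann type methods are of order $1/N$, by Park and Ryu [8] and Contreras and Cominetti [9]. Tight bounds for Halpern iterations of Lipschitz mappings are given in [10]. For metric projections, Stiles [11] and Bargetz and Luggin [12] study when alternating projections fail to find the *nearest* point of an intersection. In our examples, no span sequence approaches any point of the intersection.

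Three ideas are borrowed. Revealing one direction per evaluation goes back to Nemirovski and Yudin [13]. Two-valued functions of mean zero underlie Opial's example on the duality mapping of $L_p$ [14]. The tail construction in Theorem 4.3 adapts a device from the minimal displacement problem in $\ell_1$; see [15, Chapter 20].

## 2. Preliminaries

Throughout, $1<p<\infty$ and $p\neq2$. Write $s^{\langle a\rangle}=|s|^a\operatorname{sgn}s$. For a unit vector $d\in L_p(\mu)$ we have $Jd=d^{\langle p-1\rangle}$.

In a smooth space, $\langle x,Jd\rangle$ is the derivative of $\frac12\|d+tx\|^2$ at $t=0$. Hence linear isometric embeddings preserve this pairing. An infinite-dimensional $L_p(\mu)$ contains every $\ell_p^M$ isometrically, and so contains $L_p$ of every finite probability space.

Let $\xi_t$ equal $1-t$ with probability $t$ and $-t$ with probability $1-t$. Then
$$\mathbb E\xi_t=0,\qquad \omega_p(t)=\mathbb E\xi_t^{\langle p-1\rangle}\big/\|\xi_t\|_p^{p-1}.$$
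The function $\omega_p$ is continuous, is not identically zero, and satisfies $\omega_p(1-t)=-\omega_p(t)$. Also $\omega_p(t)=O(t^{1/p}+t^{(p-1)^2/p})$ as $t\to0$. Thus the maximum in (4) exists and is positive. Normalizing a maximizer, we fix a two-valued random variable $\xi$ with
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|^p=1,\qquad\mathbb E\xi^{\langle p-1\rangle}=\kappa_p.\tag{6}$$

We use four known facts.

**Lemma 2.1** ([16]) If $p<2$, then for $x,y\in L_p(\mu)$,
$$\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle+(p-1)\|y\|^2.$$
If $p>2$, the reverse inequality holds.

**Lemma 2.2** ([17, Chapter 14]) Every probability law on $\mathbb R$ with mean zero is a mixture of mean-zero laws supported on at most two points.

**Lemma 2.3** ([18, Theorem 5.10]) Let $\mathcal P_m$ be the $L_2$-closure of the polynomials of degree at most $m$ in a sequence of independent standard Gaussian variables. For $2<s<\infty$ there is a constant $C$ with $\|w\|_s\le C\|w\|_2$ for all $w\in\mathcal P_m$.

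**Lemma 2.4** ([19]) Let $D$ be a nonempty compact convex subset of a finite-dimensional subspace of $E$, and let $G:D\to E^*$ be continuous. Then some $y_0\in D$ satisfies $\langle y-y_0,Gy_0\rangle\ge0$ for all $y\in D$.

Inequality (1) controls a pairing $\langle x,Jd\rangle$, whereas decrease of the norm along $-d$ depends on $\langle d,Jx\rangle$. The next lemma compares the two.

**Lemma 2.5** Let $x,d\in L_p(\mu)$ with $\|d\|=1$ and $\langle d,Jx\rangle\ge0$. Then
$$\langle x,Jd\rangle\le\kappa_p\|x\|+2\langle d,Jx\rangle .$$

*Proof.* Every mean-zero random variable $\zeta\in L_p$ satisfies
$$\mathbb E\zeta^{\langle p-1\rangle}\le\kappa_p(\mathbb E|\zeta|^p)^{1/p'}.\tag{7}$$
For laws on at most two points, this follows from (4) by homogeneity. The general case follows from Lemma 2.2 and the concavity of $s\mapsto s^{1/p'}$.

We may assume that $\|x\|=1$. Under the probability measure $|x|^p\mu$, the variable $\zeta=d/x$ satisfies
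$$m:=\mathbb E\zeta=\langle d,Jx\rangle,\qquad \mathbb E\zeta^{\langle p-1\rangle}=\langle x,Jd\rangle,\qquad\mathbb E|\zeta|^p\le1.$$
Mix its law with the point mass at $-1$, using the weights $1/(1+m)$ and $m/(1+m)$. The mixture has mean zero and $p$-th absolute moment at most one. By (7),
$$\langle x,Jd\rangle-m\le\kappa_p(1+m).$$
Since $\kappa_p\le1$ by Hölder's inequality, the lemma follows. ∎

By (6), equality holds for $x=\mathbf 1$ and $d=\xi$. So $\kappa_p$ is the largest value of $\langle x,Jd\rangle$ over unit vectors with $\langle d,Jx\rangle=0$, which is the constant of [5].

**Lemma 2.6** Put $b=\min\{p-1,1/p\}$. Let $x,d\in L_p(\mu)$, $\|d\|=1$, and suppose that $g:=\langle x,Jd\rangle-\kappa_p\|x\|>0$. Then
$$\|x-td\|^2\le\|x\|^2-bt^2\qquad(0\le t\le bg).$$

*Proof.* Let $s$ minimize $t\mapsto\|x-td\|^2$ on $\mathbb R$. Then $\langle d,J(x-sd)\rangle=0$, so Lemma 2.5 gives
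$$\langle x,Jd\rangle-s\le\kappa_p\|x-sd\|\le\kappa_p\|x\|.$$
Thus $s\ge g$. By convexity, $\langle d,J(x-td)\rangle\ge0$ for $0\le t\le g$.

If $p<2$, Lemma 2.1 applied to $x-td$ and $td$ gives $\|x\|^2\ge\|x-td\|^2+(p-1)t^2$.

If $p>2$, Lemma 2.5 gives $2\langle d,Jx\rangle\ge g\ge pt$. By Lemma 2.1,
$$\|x-td\|^2\le\|x\|^2-pt^2+(p-1)t^2=\|x\|^2-t^2.\qquad∎$$

The last lemma turns a field of directions into a demimetric mapping on the whole space.

**Lemma 2.7** Let $E$ be smooth, $c>0$ and $\chi:E\to[0,1]$. Wherever $\chi(x)>0$, let $d(x)$ be a unit vector with $\langle x,Jd(x)\rangle\ge c$. Let $\rho$ be the radial retraction onto the ball of radius $c$ about $0$, and put
$$Tx=x-c\chi(x)d(x)-(1-\chi(x))\rho(x),$$
where $\chi d=0$ if $\chi=0$. Then $T$ is $(-1)$-demimetric and demiclosed, and $F(T)=\{0\}$. If $\chi$ and $\chi d$ are Lipschitz, so is $T$.

*Proof.* Put $w=x-Tx$, so that $\|w\|\le c$. We claim that
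$$\langle x,Jw\rangle\ge\|w\|^2,\qquad\|w\|\ge\tfrac13\min\{c,\|x\|\}.\tag{8}$$
If $\chi(x)=0$, then $w=\rho(x)$ and both inequalities are clear.

Otherwise $w=c\chi(x)(d(x)+t_0x)$ for some $t_0\ge0$. The convex function $t\mapsto\|d(x)+tx\|$ has value $1$ and derivative at least $c$ at $0$. At $t_0$, therefore, its value is at least $1$ and its derivative is at least $c$. This means that
$$\|w\|\ge c\chi(x),\qquad\langle x,Jw\rangle\ge c\|w\|\ge\|w\|^2.$$
Moreover,
$$\|\rho(x)\|\le\|w\|+\chi(x)\|\rho(x)-cd(x)\|\le\|w\|+2c\chi(x)\le3\|w\|.$$
This proves (8).

Necessarily $\chi(0)=0$, so $T0=0$. By (8), $F(T)=\{0\}$ and (1) holds with $k=-1$. Also, $x_n-Tx_n\to0$ forces $x_n\to0$, so $T$ is demiclosed. The last assertion holds because $\rho$ is bounded and Lipschitz. ∎

## 3. Main Results

The following conventions apply in Sections 3 and 4.

1) $E=L_p(\mu)$ is infinite-dimensional, and $\kappa=\kappa_p$.

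2) $b=\min\{p-1,1/p\}$ and $K=K_p=8/b^3$.

3) $C_p=p-1$ if $p>2$, and $C_p=\mathbb E\xi^2$ if $p<2$.

4) Proofs are written for $k=-1$, so that $r_T(x)=\|x-Tx\|$.

The last convention loses nothing. A mapping $T$ is $k$-demimetric exactly when $I-\frac{1-k}2(I-T)$ is $(-1)$-demimetric. This substitution preserves fixed points, span sequences, $r_T$, demiclosedness, continuity and the Lipschitz property.

**Theorem 3.1** *Let $N\ge1$ and $k<1$. There are a demiclosed $k$-demimetric mapping $T:E\to E$ and a point $x_1\notin F(T)$ such that every span sequence starting at $x_1$ satisfies*
$$r_T(x_n)^2\ge\Big(\kappa^2+\frac1{C_pN}\Big)\operatorname{dist}(x_1,F(T))^2\qquad(n\le N).\tag{9}$$
*The lower bound in (5) also holds when the supremum in (3) is restricted to Lipschitz demiclosed mappings, with no bound on the Lipschitz constant.*

*Proof.* Let $d_1,\dots,d_N$ be independent copies of $\xi$ on a probability space with $2^N$ points, and embed its $L_p$ space isometrically in $E$. By (6) and independence,
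$$\langle\mathbf 1,Jd_j\rangle=\kappa,\qquad\langle d_j,Jd_j\rangle=1,\qquad\langle d_i,Jd_j\rangle=0\quad(i\ne j).\tag{10}$$
Put
$$s=\frac1{\kappa C_pN},\qquad x_1=\mathbf 1+s\sum_{i=1}^Nd_i,\qquad c=\kappa+s.$$
We first show that
$$\|x_1\|^2\le1+C_pNs^2=1+s/\kappa.\tag{11}$$
For $p<2$, bound the $L_p$ norm by the $L_2$ norm. For $p>2$, add the terms $sd_j$ one at a time and use Lemma 2.1. The linear terms $\langle d_j,J(\mathbf 1+s\sum_{i<j}d_i)\rangle$ vanish by independence. This proves (11).

Let $Y_0=\{0\}$ and $Y_j=\operatorname{span}\{d_1,\dots,d_j\}$. For $x\in x_1+Y_{N-1}$, take the least $j$ with $x\in x_1+Y_j$, and set $d(x)=d_{j+1}$. By (10),
$$\langle x,Jd(x)\rangle=c.$$
Let $T$ be given by Lemma 2.7, with $\chi$ the indicator function of $x_1+Y_{N-1}$. On this set, $x-Tx=cd(x)$.

By induction, every span sequence satisfies $x_n\in x_1+Y_{n-1}$ for $n\le N$. Hence $r_T(x_n)=c$ for these $n$. Since $F(T)=\{0\}$, (11) yields
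$$\frac{r_T(x_n)^2}{\operatorname{dist}(x_1,F(T))^2}\ge\frac{(\kappa+s)^2}{1+s/\kappa}=\kappa^2+\frac1{C_pN}.$$
This is (9).

For the last assertion, fix a span method and $0<c'<c$. Build $T'$ from the same $\chi$ and $d$, using $c'$ in Lemma 2.7. Let $x_1,\dots,x_N$ be the points that the method produces for $T'$. They lie in $x_1+Y_{N-1}$.

Choose $0<\delta<c-c'$ so that the balls of radius $\delta$ about distinct points of this list are disjoint. On the ball about $x_n$, use the constant direction $d(x_n)$ and the cutoff $1-\|x-x_n\|/\delta$. Outside the balls, use the cutoff $0$. On the ball about $x_n$ we have $\langle x,Jd(x_n)\rangle\ge c-\delta>c'$. So Lemma 2.7, with the constant $c'$, gives a Lipschitz mapping $T''$.

The mappings $T''$ and $T'$ agree at $x_1,\dots,x_N$. The method therefore produces the same points for $T''$, and each has residual $c'$. Let $c'\uparrow c$. ∎

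**Theorem 3.2** *Let $T:E\to E$ be $k$-demimetric, $x_1\in E$ and $N\ge1$. Define*
$$u_n=\frac K{K+N-n},\qquad\lambda_n=\frac{b\,u_n}{2(\kappa^2+u_n)}\qquad(n\le N),$$
$$x_{n+1}=x_n-\frac{1-k}2\,\lambda_n(x_n-Tx_n)\qquad(n<N).\tag{12}$$
*Then*
$$\min_{n\le N}r_T(x_n)^2\le\Big(\kappa^2+\frac K{K+N-1}\Big)\operatorname{dist}(x_1,F(T))^2.$$

*Proof.* Put $a_n=r_T(x_n)$ and $a=\min_{n\le N}a_n$. If the conclusion fails, then $a>0$ and some $q\in F(T)$ satisfies
$$\|x_n-q\|^2<\frac{a^2}{\kappa^2+u_n}\tag{13}$$
for $n=1$. We show by induction that (13) holds for all $n\le N$.

Assume (13) for some $n<N$, and put $d=(x_n-Tx_n)/a_n$. By (1), (13) and the inequality $1-y\ge(1-y^2)/2$,
$$\langle x_n-q,Jd\rangle-\kappa\|x_n-q\|\ge a_n\Big(1-\frac\kappa{\sqrt{\kappa^2+u_n}}\Big)\ge\frac{a_nu_n}{2(\kappa^2+u_n)}=\frac{\lambda_na_n}b.$$
Lemma 2.6 with $t=\lambda_na_n$ gives
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-b\lambda_n^2a^2.\tag{14}$$
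Since $K\ge1$, we have $u_n\le u_{n+1}\le2u_n$. Also $u_{n+1}-u_n=u_nu_{n+1}/K$. Therefore
$$\frac1{\kappa^2+u_n}-\frac1{\kappa^2+u_{n+1}}\le\frac{2u_n^2}{K(\kappa^2+u_n)^2}=b\lambda_n^2.$$
Together with (14), this proves (13) for $n+1$.

As $u_N=1$, we obtain $\|x_N-q\|<a$. This contradicts $a\le r_T(x_N)\le\|x_N-q\|$. ∎

The two theorems answer the first question.

**Corollary 3.3** *The bounds (5) hold. In particular, $R_N(E)=\kappa_p+\Theta_p(1/N)$.*

**Remark 3.4** The results should be read as follows.

- The steps in (12) depend only on $p$, $k$ and $N$. Memory, inertia and adaptive coefficients cannot improve the limit $\kappa_p$ or the order $1/N$.
- In (9), one mapping defeats all span sequences, so random coefficients do not help either.
- The example can be translated so that $x_1=0$. It then also covers methods that use arbitrary linear combinations of the points $x_m$ and $Tx_m$.
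- The span condition is essential. Hybrid and shrinking projection methods [2] [20] create new directions by projecting onto auxiliary sets, and our lower bounds do not apply to them.

## 4. An Extension to Infinitely Many Evaluations

The mapping in Theorem 3.1 depends on $N$. We now fix the problem and let the sequence run forever.

**Corollary 4.1** *Let $T_1,\dots,T_M:E\to E$ be $k$-demimetric, with $\Gamma=\bigcap_iF(T_i)\neq\emptyset$. From every $x_1$ there is a span sequence with*
$$\inf_n\max_ir_{T_i}(x_n)\le\kappa\operatorname{dist}(x_1,\Gamma).$$

*Proof.* Put $Tx=T_{i(x)}x$, where $i(x)$ maximizes $\|x-T_ix\|$. Then $T$ is $k$-demimetric and $F(T)=\Gamma$. Run (12) for $N=1,2,\dots$ in turn, restarting from $x_1$ each time. ∎

The constant $\kappa$ cannot be lowered, even for linear mappings.

**Theorem 4.2** *Let $0<c<\kappa$. There are a unit vector $x_1\in E$ and finitely many closed linear hyperplanes $H_1,\dots,H_M$ with the following properties. Their metric projections $P_i$ are bounded, linear, demiclosed and $(-1)$-demimetric. Every span sequence for $\{P_i\}$ starting at $x_1$ satisfies*
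$$\frac1M\sum_{i=1}^M\|x_n-P_ix_n\|\ge c\qquad(n\ge1),$$
*and has no weak cluster point in $\bigcap_iH_i$.*

*Proof.* Choose a rational $t=m/M$ with $\omega_p(t)\ge c$. Let $X$ be $L_p$ of the cyclic group $\mathbb Z/M\mathbb Z$ with the uniform probability, embedded isometrically in $E$. Realize $\xi_t/\|\xi_t\|_p$ on this group, and let $d_1,\dots,d_M$ be its translates. Put
$$H_i=\ker Jd_i,\qquad P_ix=x-\langle x,Jd_i\rangle d_i.$$
Then $P_i$ is a bounded linear projection onto $H_i$, and hence is demiclosed. For $q\in H_i$,
$$\|x-q\|\ge|\langle x,Jd_i\rangle|=\|x-P_ix\|,\qquad\langle x-q,J(x-P_ix)\rangle=\|x-P_ix\|^2.$$
So $P_i$ is the metric projection onto $H_i$ and is $(-1)$-demimetric.

Take $x_1=\mathbf 1$. Each $d_i$ has mean zero, so every span sequence stays in the weakly closed set $Z=\{x\in X:\mathbb Ex=1\}$. The average of the functions $d_i^{\langle p-1\rangle}$ is the constant $\omega_p(t)$. Hence, for $x\in Z$,
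$$\frac1M\sum_i\|x-P_ix\|\ge\frac1M\sum_i\langle x,Jd_i\rangle=\omega_p(t)\ge c.$$
Both conclusions follow. ∎

In particular, no choice of parameters makes (2) converge to a common fixed point for all demiclosed demimetric families on $\ell_p$ that have one. On $L_p[0,1]$, a single Lipschitz mapping already produces the full obstruction.

**Theorem 4.3** *Let $0<c<\kappa$ and $k<1$. There is a Lipschitz, demiclosed, $k$-demimetric mapping $T$ on $L_p[0,1]$ with $F(T)=\{0\}$ such that the hyperplane $Z=\{x:\int_0^1x=1\}$ is invariant under $T$ and $r_T=c$ on $Z$. Consequently, every span sequence starting at $x_1=\mathbf 1$ satisfies*
$$r_T(x_n)=c\operatorname{dist}(x_1,F(T))\qquad(n\ge1).$$

*Proof.* Up to null sets, identify $[0,1]$ with $(\mathbb R^{\mathbb N},\gamma^{\otimes\mathbb N})$, where $\gamma$ is the standard Gaussian measure. Let $g_1,g_2,\dots$ be the coordinates. Let $\mathbb E_j$ be the conditional expectation given $g_1,\dots,g_j$, with $\mathbb E_0=\mathbb E$. For $h\in\ell_2$, put $G_h=\sum_jh_jg_j$.

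We shall choose, as a Lipschitz function of $x$, a nearly extremal direction whose pairing with $x$ is almost the same as if the two were independent.

*Step 1: a smooth profile.* We construct $\psi\in C^1(\mathbb R)$, with $\psi'$ of at most polynomial growth, such that $\phi=\psi^{\langle p-1\rangle}$ satisfies
$$\int\psi\,d\gamma=0,\qquad\int|\psi|^p\,d\gamma=1,\qquad\kappa':=\int\phi\,d\gamma>c.\tag{15}$$
If $p<2$, we also arrange that $\phi$ is a polynomial.

Let $\psi_0$ be a step function whose law under $\gamma$ is that of $\xi$, and put $\phi_0=\psi_0^{\langle p-1\rangle}$. Recall that, for $1<s<\infty$, polynomials are dense in $L_s(\gamma)$ and $f\mapsto f^{\langle s-1\rangle}$ is continuous from $L_s$ to $L_{s'}$.

If $p>2$, take polynomials $\psi_n\to\psi_0$ in $L_p(\gamma)$ and subtract their means.

If $p<2$, take polynomials $\phi_n\to\phi_0$ in $L_{p'}(\gamma)$. The function $t\mapsto\int(\phi_0+t)^{\langle p'-1\rangle}d\gamma$ is strictly increasing and vanishes at $0$. By the intermediate value theorem, there are $t_n\to0$ such that
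$$\psi_n=(\phi_n+t_n)^{\langle p'-1\rangle}$$
has mean zero. Since $p'-1>1$, this function is $C^1$ and its derivative has polynomial growth.

In both cases $\psi_n\to\psi_0$ in $L_p(\gamma)$. So $\psi=\psi_n/\|\psi_n\|_p$ has the required properties for large $n$.

For a unit vector $h\in\ell_2$, put $d_h=\psi(G_h)$. Then
$$\|d_h\|_p=1,\qquad\mathbb Ed_h=0,\qquad Jd_h=\phi(G_h).$$
There are constants $C$ and $m$ with
$$|d_h-d_{h'}|\le C(1+|G_h|+|G_{h'}|)^m\,|G_{h-h'}|.$$
By Hölder's inequality, $h\mapsto d_h$ is Lipschitz from the unit sphere of $\ell_2$ to $L_p$.

*Step 2: passage to $L_2$.* There is a bounded linear operator $\Pi:L_p\to L_2$ such that
$$\mathbb E\,\Pi x=\mathbb Ex,\qquad\mathbb E[(\Pi x)\phi(G_h)]=\langle x,Jd_h\rangle\qquad(\|h\|_2=1).\tag{16}$$
If $p>2$, take the inclusion. If $p<2$, Lemma 2.3 with $s=p'$ shows that $w\mapsto\mathbb E[xw]$ is a functional of norm at most $C\|x\|_p$ on the Hilbert space $\mathcal P_{\deg\phi}$. Let $\Pi x$ represent it. This space contains $\mathbf 1$ and every $\phi(G_h)$, so (16) holds.

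*Step 3: a Lipschitz choice of $h$.* Fix $\eta>0$ so small that
$$\kappa'(1-\eta)-\eta\|\phi\|_{L_2(\gamma)}\ge c.\tag{17}$$
For $f\in L_2$ and $j\ge0$, put
$$\tau_j(f)=\|f-\mathbb E_jf\|_2,\qquad\theta_j(f)=\big(1-\tau_j(f)/\eta\big)_+.$$
Let $a_0(f)=\eta$, and let $a_j(f)=\min\{\eta,\|\mathbb E_jf-\mathbb E_{j-1}f\|_2\}$ for $j\ge1$. Define a sequence $w(f)$ by
$$w_{j+1}(f)=\theta_j(f)a_j(f)\qquad(j\ge0).$$

The numbers $\tau_j(f)$ decrease to zero. Let $j(f)$ be the least $j$ with $\tau_j(f)<\eta$. Orthogonality of martingale differences gives
$$w_i(f)=0\quad(i\le j(f)),\qquad\sum_{j\ge j(f)}a_j(f)^2\le\eta^2+\tau_{j(f)}(f)^2\le2\eta^2.\tag{18}$$
In particular, $w(f)\in\ell_2$.

Next, let $l$ be the least index with $\tau_l(f)\le\eta/2$. Then $\theta_j(f)\ge1/2$ for $j\ge l$. Either $a_j(f)=\eta$ for some $j\ge l$, or else $l\ge1$ and
$$\sum_{j\ge l}a_j(f)^2=\tau_{l-1}(f)^2>\eta^2/4.$$
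In both cases $\|w(f)\|_2\ge\eta/4$.

Finally, let $f,f'\in L_2$, labelled so that $j(f)\le j(f')$. Write
$$w_{j+1}(f)-w_{j+1}(f')=\big(\theta_j(f)-\theta_j(f')\big)a_j(f)+\theta_j(f')\big(a_j(f)-a_j(f')\big).$$
The first term vanishes for $j<j(f)$, and $|\theta_j(f)-\theta_j(f')|\le\|f-f'\|_2/\eta$. By (18), its $\ell_2$ norm is at most $\sqrt2\,\|f-f'\|_2$. By orthogonality, the second term has $\ell_2$ norm at most $\|f-f'\|_2$.

Thus $w$ is Lipschitz and bounded away from zero. Hence $h(f)=w(f)/\|w(f)\|_2$ is Lipschitz on $L_2$.

*Step 4: the mapping.* Put $d(x)=d_{h(\Pi x)}$. This is a Lipschitz mapping from $L_p$ into the unit vectors of mean zero.

Let $f=\Pi x$, $j=j(f)$ and $h=h(f)$. By (18), $G_h$ is independent of $\mathbb E_jf$. From (15) and (16),
$$\langle x,Jd(x)\rangle=\kappa'\,\mathbb Ex+\mathbb E\big[(f-\mathbb E_jf)\phi(G_h)\big]\ge\kappa'\,\mathbb Ex-\eta\|\phi\|_{L_2(\gamma)}.$$
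By (17), this is at least $c$ whenever $|\mathbb Ex-1|<\eta$. Apply Lemma 2.7 with
$$\chi(x)=\big(1-|\mathbb Ex-1|/\eta\big)_+.$$
The resulting $T$ is Lipschitz, demiclosed and $(-1)$-demimetric, and $F(T)=\{0\}$. For $x\in Z$, the residual $x-Tx=cd(x)$ has norm $c$ and mean zero. Therefore $T(Z)\subset Z$, and a span sequence that starts in $Z$ never leaves $Z$. ∎

No such mapping exists on $\ell_p$.

**Theorem 4.4** *There is a span method such that $\inf_n\|x_n-Tx_n\|=0$ for every continuous demimetric $T:\ell_p\to\ell_p$ and every $x_1\in\ell_p$.*

*Proof.* List all finitely supported rational sequences as $c^{(1)},c^{(2)},\dots$. By inserting zero sequences, arrange that $c^{(n)}$ is supported in $\{1,\dots,n\}$. Put
$$x_{n+1}=x_1+\sum_{m\le n}c_m^{(n)}(x_m-Tx_m).$$
Let $Y_m=\operatorname{span}\{x_n-Tx_n:n\le m\}$, and let $Y$ be the closure of $\bigcup_mY_m$. The points $x_n$ are dense in $x_1+Y$. By continuity, $x-Tx\in Y$ for all $x\in x_1+Y$.

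Suppose that $a=\inf_n\|x_n-Tx_n\|>0$, and fix $q\in F(T)$. Then $d(x)=(x-Tx)/\|x-Tx\|$ is continuous on $x_1+Y$. By (1),
$$\langle x-q,Jd(x)\rangle\ge a\qquad(x\in x_1+Y).$$
Apply Lemma 2.4 to $y\mapsto Jd(x_1+y)$ on $D_m=\{y\in Y_m:\|y\|\le m\}$. We obtain $y_m\in D_m$ such that $e_m=d(x_1+y_m)$ satisfies
$$\langle x_1+y-q,Je_m\rangle\ge\langle x_1+y_m-q,Je_m\rangle\ge a\qquad(y\in D_m).$$

Pass to a subsequence with $e_m\rightharpoonup e\in Y$. The unit vectors $Je_m=e_m^{\langle p-1\rangle}$ converge coordinatewise, and hence weakly in $\ell_{p'}$, to $e^{\langle p-1\rangle}$. The sets $D_m$ increase and their union is dense in $Y$. It follows that
$$\langle x_1+y-q,e^{\langle p-1\rangle}\rangle\ge a\qquad(y\in Y).\tag{19}$$
A linear functional that is bounded below on $Y$ vanishes on $Y$. Thus $\|e\|^p=\langle e,e^{\langle p-1\rangle}\rangle=0$, which contradicts (19). ∎

This method is an exhaustive search. By the Lipschitz part of Theorem 3.1, no span method can reach the same conclusion at a rate that is uniform over these mappings.

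## 5. Numerical Examples

**Example 5.1** Let $p=4$ and $u=t(1-t)$. Then
$$\omega_4(t)^4=\frac{u(1-4u)^2}{(1-3u)^3}.$$
On $(0,1/4)$, the derivative in $u$ has the sign of $1-6u$. Hence $\kappa_4=(4/27)^{1/4}\approx0.6204$, in agreement with [7]. Here $C_4=3$ and $K_4=512$, so
$$\frac2{3\sqrt3}+\frac1{3N}\le R_N(\ell_4)^2\le\frac2{3\sqrt3}+\frac{512}{N+511}.$$
The starting point already has normalized residual at most $1$. For no $N$ can a span method guarantee $0.62$.

**Example 5.2** In $\ell_4^3$, let
$$P_1x=x-\frac{8x(1)-x(2)-x(3)}{18}\,(2,-1,-1),$$
and define $P_2$ and $P_3$ by cyclic permutation of the coordinates. This is the construction of Theorem 4.2 with $t=1/3$. The three planes meet only at $0$, and each $P_i$ preserves the sum of the coordinates. Every span sequence from $x_1=(1,1,1)$ therefore satisfies
$$\frac13\sum_{i=1}^3\|x_n-P_ix_n\|\ge\frac6{18^{3/4}}=\Big(\frac2{27}\Big)^{1/4}\|x_1\|\approx0.5217\,\|x_1\|.$$
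With equal weights, scheme (2) does not move at all, because $\sum_i(x_1-P_ix_1)=0$.

## 6. Conclusion

For demimetric mappings on an infinite-dimensional $L_p(\mu)$ with $1<p<\infty$ and $p\ne2$, the best guarantee of a span method after $N$ evaluations is $\kappa_p+\Theta_p(1/N)$. The same limit $\kappa_p$ persists under unlimited evaluations for finite families of hyperplane projections, and for one Lipschitz mapping on $L_p[0,1]$. It disappears for one continuous mapping on $\ell_p$. Any general extension of the scheme in [1] to iterates in these spaces must therefore use directions outside the span of the residuals. We have not determined the best constant in the term of order $1/N$.
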